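# A Multilevel Stochastic Quasi-Newton Method that is Faster than Variance Reduction for Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic quasi-Newton methods for non-convex optimization are known to match the $\mathcal O(\epsilon^{-3})$ complexity of first-order variance reduction. We show that secant information can improve this exponent, with no dependence on the dimension. The proposed method keeps a hierarchy of fixed mini-batches and learns the bias of each one by damped, limited-memory Broyden updates in a feature space. Suppose that the problem is confined to a ball on which the gradient noise has a Taylor series converging in Frobenius norm. Then the method finds an $\epsilon$-approximate first-order stationary solution of an $(L_0,L_1)$-smooth objective with $\tilde{\mathcal O}(\epsilon^{-2})$ gradient evaluations and $\tilde{\mathcal O}(d\epsilon^{-2})$ arithmetic operations. The gradient count is optimal up to logarithms. On the same class, every algorithm that evaluates each sample at a bounded number of points needs $\epsilon^{-3+o(1)}$ evaluations. This includes Spider and the clipped quasi-Newton method of Sun and Wei. As an application, regularized generalized linear models with analytic links admit a running-time exponent strictly below $3$, and the exponent is $2$ for entire links.

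## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^d}\; F(x):=\mathbb E_{\xi\sim P}[l(x;\xi)], \tag{1}$$

where the loss $l$ may be non-convex and $P$ is accessible through independent samples. Empirical risk minimization is the case in which $P$ is uniform on a dataset.

Variance reduction finds a point with $\mathbb E\|\nabla F\|\le\epsilon$ after $\mathcal O(\epsilon^{-3})$ gradient evaluations [2, 3]. Stochastic quasi-Newton (SQN) methods also store secant pairs, in the hope of converging faster. Sun and Wei [1] combine the two ideas under non-uniform smoothness and state the bound $\mathcal O(\epsilon^{-3}\lambda_M^2/\lambda_m^2)$, where $[\lambda_m,\lambda_M]$ contains the spectra of the inverse Hessian approximations. Their experiments on robust and logistic regression show a speedup, but the bound is smallest when the approximation is the identity. This leaves open whether secant pairs can give a better worst-case complexity than variance reduction.

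For general smooth losses they cannot [6, 7, 8]. However, both test problems in [1] have a property that these lower bounds do not consider: each loss is an analytic function of a linear prediction. We show that secant pairs can exploit this property. The main change is to use them in the gradient estimator rather than in a preconditioner.

### 1.1 Related work

**Variance reduction and lower bounds.** Spider [2] and nested variance reduction [3] attain $\epsilon^{-3}$, and [4] extends this rate to the $(L_0,L_1)$-smoothness of [5]. The exponent is optimal under mean-squared smoothness [6], with stochastic Hessians [7], and with unlimited reuse of individually smooth samples [8]. Tight bounds for $(L_0,L_1)$-smooth problems without mean-squared smoothness appear in [9]. Our lower bound uses hidden random directions, as in [6, 24]. A recursive low-dimensional construction for exact oracles appears in [25].

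**Quasi-Newton methods.** Non-convex SQN methods are analyzed in [1, 10, 11], with exponent $3$ at best. With exact gradients, online learning of the Hessian gives $\mathcal O(d^{1/4}\epsilon^{-13/8})$ [12]. Approximate Hessians serve as control variates for convex finite sums in [13]. Our update is a damped form of Broyden's [14], and Lemma A.2 is the standard worst-case inequality for the Widrow–Hoff rule [15].

**Multilevel and kernel estimators.** The closest idea is Heinrich's multilevel method for parametric integration [16], which evaluates large batches at few parameter values and interpolates on grids. We learn online along the trajectory, which removes the dependence on $d$. The nested corrections resemble those of [3]. Kernel control variates for integration are studied in [17].

**Generalized linear models.** On a ball, $\mathcal O(\epsilon^{-2})$ samples give uniform convergence of gradients in any dimension [18]. Solving the resulting finite sum by Spider still costs $\mathcal O(\epsilon^{-3})$ evaluations. Coresets for analytic losses, with size depending on $d$, are constructed in [19]. The kernel in Section 4, and its use together with polynomial approximation, come from [20].

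### 1.2 Our contributions

1. We give a multilevel SQN method whose gradient estimate is, on average, nearly as accurate as a full pass over all its samples. Its amortized cost per step is that of logarithmically many base mini-batches (Lemma 3.3 and Theorem 3.4).
2. We show that one fixed kernel makes the method faster than $\epsilon^{-3}$ on analytic generalized linear models, in gradient evaluations and in arithmetic (Theorem 4.2). To our knowledge, this is the first such worst-case bound with running time linear in $d$.
3. We prove that the gain is out of reach for every method that uses each sample a bounded number of times (Theorem 5.1).

**Table 1.** Gradient evaluations, with constants independent of $d$.

| Method | Problem class | Complexity |
|---|---|---|
| Spider [2], ClippedSQN [1] | averaged smoothness | $\mathcal O(\epsilon^{-3})$ |
| Any method with bounded reuse (Theorem 5.1) | analytic noise | at least $\epsilon^{-3+o(1)}$ |
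| Algorithm 1 | analytic noise | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| Algorithm 1 | linear models, entire link | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| Algorithm 1 | linear models, analytic link | $\tilde{\mathcal O}(\epsilon^{-3+\theta})$, $\theta>0$ |

## 2 Preliminaries

Norms of matrices, tensors and operators are Frobenius (Hilbert–Schmidt) norms unless stated otherwise. For a batch $\mathcal S$, we write $\nabla l(x;\mathcal S)$ for the average of its sample gradients.

### 2.1 Optimality condition

**Definition 2.1.** A random output $\tilde x$ is an *$\epsilon$-approximate first-order stationary solution* of (1) if $\mathbb E\|\nabla F(\tilde x)\|\le\epsilon$.

Samples may be stored and reused, and every evaluation of a sample gradient is charged. We also count the arithmetic spent outside these evaluations. This matters because a few gradients of a linear model can reveal the data point, after which further evaluations could be simulated without the oracle.

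### 2.2 $(L_0,L_1)$-smoothness on a ball

Fix $R>0$ and let $X=\{x:\|x\|\le R\}$.

**Assumption 2.2 (Smoothness).** There are $L_0>0$ and $L_1\ge0$ such that, for $\|x\|,\|y\|\le 2R$,
$$\|\nabla F(x)-\nabla F(y)\|\le(L_0+L_1\|\nabla F(x)\|)\|x-y\|.$$

**Assumption 2.3 (Confinement).** $\langle\nabla F(x),x\rangle\ge0$ whenever $R\le\|x\|\le2R$.

A $G$-Lipschitz risk with weight decay $\frac\lambda2\|x\|^2$ is confined with $R=G/\lambda$. Any risk whose gradient is at most $G$ on the ball of radius $2R$ becomes confined after adding

$$\tfrac GR\,(\|x\|-R/2)_+^2. \tag{2}$$

Confinement gives $F(\mathrm{proj}_X\,y)\le F(y)$ for $\|y\|\le2R$. Hence a minimizer $x^*$ of $F$ over $X$ also minimizes it over the larger ball, so $\nabla F(x^*)=0$. Assumption 2.2 at $x^*$ then gives $F(0)-F(x^*)\le L_0R^2/2$. We fix any $\Delta>0$ with
$$F(0)-F(x^*)\le\Delta\le L_0R^2/2.$$

## 3 A Multilevel Stochastic Quasi-Newton Method

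We first describe the method for a general feature map. Section 4 supplies a specific one.

**Assumption 3.1 (Features).** $\Phi$ is a $1$-Lipschitz map from $X$ to a separable Hilbert space $\mathcal H$, and $\langle\Phi(x),\Phi(y)\rangle$ can be computed in $\mathcal O(d)$ operations.

**Assumption 3.2 (Noise).** Sample gradients are unbiased and $\mathbb E\|\nabla l(0;\xi)-\nabla F(0)\|^2\le\sigma^2$. For every $n$, a batch $\mathcal S$ of $n$ independent samples determines an operator $A_{\mathcal S}:\mathcal H\to\mathbb R^d$ and a number $\mu_{\mathcal S}$ such that
$$x\mapsto\nabla l(x;\mathcal S)-\nabla F(x)-A_{\mathcal S}\Phi(x)\quad\text{is $\mu_{\mathcal S}$-Lipschitz on }X,$$
$$\mathbb E\|A_{\mathcal S}\|^2\le M^2/n,\qquad \mathbb E\mu_{\mathcal S}^2\le\mu^2/n.$$

Thus $M$ measures the part of the noise that is linear in the features, and $\mu$ measures the rest. The algorithm does not know this decomposition. Deterministic regularizers do not affect the assumption.

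Let $K=16^J$ with $J\ge1$, and set
$$\tau_j=16^j,\qquad n_j=m\tau_j,\qquad \delta_j=\min\{\eta\tau_j,2R\}.$$
We draw independent batches $\mathcal S_0,\dots,\mathcal S_J$ of sizes $n_0,\dots,n_J$ once, and put $g_j=\nabla l(\cdot;\mathcal S_j)$.

Level $j\in\{1,\dots,J\}$ keeps an anchor point $z_j$ and a model $u_j(x)=c_j+B_j\Phi(x)$ of $g_J-g_{j-1}$. With $u_{J+1}\equiv0$, its residual is

$$e_j=g_j-g_{j-1}+u_{j+1}-u_j,\qquad\text{so that}\qquad g_J-(g_0+u_1)=\sum_{j=1}^Je_j. \tag{3}$$

---

**Algorithm 1: Multilevel Stochastic Quasi-Newton Method**

**Input:** step length $\eta$, base batch size $m$, and $K=16^J$. Draw the batches and set $x_0=0$.

For $k=0,\dots,K-1$:

1. *Restart.* For $j=J,\dots,1$, if $\tau_j^2$ divides $k$, replace $u_j$ by the constant $g_j(x_k)-g_{j-1}(x_k)+u_{j+1}(x_k)$ and set $z_j=x_k$.
2. *Estimate.* Set $v_k=g_0(x_k)+u_1(x_k)$.
3. *Update.* For $j=1,\dots,J$, toss an independent coin with heads probability $1/\tau_j$. If it shows heads or $\tau_j$ divides $k$, add the function
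$$x\mapsto e_j(x_k)\left(1+\frac{\langle\Phi(x_k)-\Phi(z_j),\,\Phi(x)-\Phi(x_k)\rangle}{2\delta_j^2}\right) \tag{4}$$
to each of $u_1,\dots,u_j$, and then set $z_j=x_k$.
4. *Step.* Set $x_{k+1}=\mathrm{proj}_X(x_k-\eta v_k/\|v_k\|)$, with $0/0=0$.

**Output:** $\tilde x_K$ uniform on $\{x_0,\dots,x_{K-1}\}$.

---

A model is stored as a constant and a list of functions (4), each of which costs $\mathcal O(d)$ to evaluate.

To see the quasi-Newton structure, let $s=\Phi(x_k)-\Phi(z_j)$, and let $y$ be the increment of $g_j-g_{j-1}+u_{j+1}$ from $z_j$ to $x_k$. Then (4) reads
$$B_j^+=B_j+\vartheta\,\frac{(y-B_js)s^T}{\|s\|^2},\qquad\vartheta=\frac{\|s\|^2}{2\delta_j^2}.$$
This is Broyden's update for the damped secant equation $B_j^+s=\vartheta y+(1-\vartheta)B_js$.

The parameters reflect a balance. The total squared error of Broyden's rule is controlled by the squared norm of the operator it learns, which is of order $1/n_j$ at level $j$. Updating only once in about $\tau_j$ steps multiplies the total by $\tau_j$. So all levels obey the same error bound and have the same amortized cost. Restarts keep the lists short, and a long list is read only by the adjacent level, at a correspondingly low frequency.

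**Lemma 3.3.** *Let Assumptions 3.1 and 3.2 hold, let $\eta\le4R/\sqrt K$, and put $\Gamma=M+K^{1/4}\mu$. Then*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|v_k-\nabla F(x_k)\|\le\frac{81JR\Gamma+\sigma}{\sqrt{mK}}.$$
*In expectation, Algorithm 1 uses at most $7mKJ$ gradient evaluations and $\mathcal O(dmKJ)$ further operations.*

**Theorem 3.4.** *Let Assumptions 2.2, 2.3, 3.1 and 3.2 hold, and let $0<\epsilon\le\sqrt{L_0\Delta}$. Put $L=4L_0+L_1\epsilon$ and $\eta=\epsilon/L$. Let $K$ be the least power of $16$ that is at least $8L\Delta/\epsilon^2$, and let*
$$m=1+\left\lfloor\frac{64(81JR\Gamma+\sigma)^2}{K\epsilon^2}\right\rfloor.$$
*Then $\mathbb E\|\nabla F(\tilde x_K)\|\le\epsilon$. The expected number of gradient evaluations is*

$$\mathcal O\left(\left[\frac{L\Delta+\sigma^2+R^2M^2}{\epsilon^2}+\frac{R^2\mu^2\sqrt{L\Delta}}{\epsilon^3}\right]\log^3\frac{L\Delta}{\epsilon^2}\right), \tag{5}$$

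*and the expected number of further operations is at most $d$ times a bound of the same order.*

**Remark 3.5.** Only the part of the noise that the features miss is charged at the rate $\epsilon^{-3}$. The bound involves neither $d$ nor any quantity describing the critical points of $F$.

## 4 Generating $\Phi$ with Controllable $(M,\mu)$

### 4.1 A kernel for analytic noise

Let $\mathcal H=\bigoplus_{i\ge0}(\mathbb R^d)^{\otimes i}$ and

$$\Phi(x)=R\bigoplus_{i\ge0}\Big(\frac{x}{2R}\Big)^{\otimes i},\qquad\langle\Phi(x),\Phi(y)\rangle=\frac{R^2}{1-\langle x,y\rangle/(4R^2)}. \tag{6}$$

For a power series $g(x)=\sum_iT_ix^{\otimes i}$, write $|g|_r=\sum_ir^i\|T_i\|$.

**Lemma 4.1.** *The map (6) satisfies Assumption 3.1. Suppose that, apart from a deterministic term, the sample gradients are power series on $X$ with $\mathbb E|\nabla l(\cdot;\xi)|_{2R}^2\le S^2$. Then Assumption 3.2 holds with $\sigma=S$, $M=S/R$ and $\mu=0$.*

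### 4.2 Generalized linear models

Consider losses $l(x;\xi)=\phi_\xi(a_\xi^Tx)+\omega(x)$, where $\|a_\xi\|\le1$ and $\omega$ is deterministic. The link $\phi_\xi$ may depend on the sample, for example through a label.

**Theorem 4.2.** *Let Assumptions 2.2 and 2.3 hold. Suppose every $\phi_\xi'$ is holomorphic and bounded by $G$ inside the ellipse with foci $\pm R$ and semi-minor axis $w>0$. Put*
$$\theta=\min\left\{1,\frac{\operatorname{arsinh}(w/R)}{\operatorname{arsinh}2}\right\}.$$
*Then Algorithm 1 with the kernel (6) finds an $\epsilon$-approximate first-order stationary solution using, in expectation, $\tilde{\mathcal O}(\epsilon^{-3+\theta})$ gradient evaluations and $\tilde{\mathcal O}(d\epsilon^{-3+\theta})$ further operations. The constants depend only on $G,w,R,L_0,L_1$.*

The robust regression link $\log(1+(t-b)^2/2)$ of [1] allows any $w<\sqrt2$. Logistic and sigmoid losses allow any $w<\pi$. With a confining regularizer, these problems therefore have exponent below $3$ for every $R$ and every feature distribution on the unit ball.

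For entire links we have $\theta=1$. Examples are phase retrieval $(t^2-b)^2$ with bounded labels and the Welsch loss $1-e^{-(t-b)^2/2}$.

### 4.3 Networks with one hidden layer

**Corollary 4.3.** *Let $x=(c_i,w_i)_{i\le p}$ and let the loss be $\big(\sum_{i\le p}c_i\rho(w_i^Ta)-b\big)^2$ plus the penalty (2). Assume $\|a\|\le1$, $|b|\le1$, and that $\rho$ is entire, as GELU is. Then Algorithm 1 needs $\tilde{\mathcal O}(p^2\epsilon^{-2})$ gradient evaluations, with constants depending only on $\rho$ and $R$.*

## 5 Comparison with Variance Reduction

Let $\mathcal C$ be the class of problems, in any dimension, that satisfy Assumptions 2.2, 2.3 and 3.2 for the map (6), with $R=L_0=\sigma=M=1$ and $L_1=\mu=0$. By Theorem 3.4, its complexity is $\mathcal O(\epsilon^{-2}\log^3(1/\epsilon))$.

Call a randomized algorithm a *$q$-point method* if it evaluates each sample at no more than $q$ points. It may choose the points adaptively, observe both loss values and gradients, and use unlimited memory and computation. SGD has $q=1$, Spider has $q=2$, and the method of [1] has $q=3$.

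**Theorem 5.1.** *Suppose an algorithm returns an $\epsilon$-approximate first-order stationary solution for every problem in $\mathcal C$. Let $N^*$ be its worst-case expected number of evaluations.*

*(a) $N^*=\Omega(\epsilon^{-2})$ as $\epsilon\to0$.*

*(b) If it is a $q$-point method and $\gamma\in(0,1)$, then $N^*\ge\epsilon^{-3+\gamma}$ whenever $\epsilon\le\epsilon_0(q,\gamma)$.*

So the bounded region and the analytic noise do not by themselves make these methods faster. No choice of step sizes, batch sizes or preconditioners lowers their exponent on $\mathcal C$.

## 6 Conclusion

Secant models of mini-batch bias reduce the dimension-free complexity from $\epsilon^{-3+o(1)}$ to $\tilde\Theta(\epsilon^{-2})$ on a class of non-convex problems with analytic noise, and the gain carries over to running time. The method needs a confining ball and stored samples. Its constants can grow quickly with $R$, and for links with complex singularities $\theta$ tends to zero as $R$ grows. We do not know whether $\theta$ is optimal when it is below one. The instances in Theorem 5.1(b) are not generalized linear models.

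## A Proof of Lemma 3.3

An *epoch* of level $j$ runs from one of its restarts up to the next one, or to the end of the run. It has length $\ell_j=\min\{\tau_j^2,K\}$. Note that $\tau_j$ divides $\ell_j$, that $\ell_j$ divides $K$, and that $\ell_j/\tau_j\le\min\{\tau_j,\sqrt K\}$.

A second subscript $k$ denotes the value at Step 2 of iteration $k$. In particular, $e_{j,k}$ is the vector $e_j(x_k)$ at that moment.

**Lemma A.1.** *Within an epoch of level $j$, the function $e_j$ changes only at updates of level $j$. Moreover, $e_j(z_j)=0$ and $\|x_k-z_j\|\le\delta_j$ throughout Steps 2 and 3.*

*Proof.* An update of a higher level adds the same function to $u_j$ and $u_{j+1}$. Updates and restarts of lower levels change neither model. A restart of a higher level is followed, in the same Step 1, by a restart of level $j$. This proves the first claim.

A restart or update of level $j$ makes $e_j(x_k)=0$ and sets $z_j=x_k$. This happens at least once every $\tau_j$ iterations. Steps have length at most $\eta$, and $X$ has diameter $2R$. ∎

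Let $A_j,\mu_j$ be the quantities of Assumption 3.2 for $\mathcal S_j$. With $B_{J+1}=0$, define
$$D_j=A_j-A_{j-1}+B_{j+1}-B_j,\qquad\nu_j=\mu_j+\mu_{j-1}.$$
Then $e_j-D_j\Phi$ is $\nu_j$-Lipschitz. By the argument above, within an epoch $D_j$ also changes only at updates of level $j$.

**Lemma A.2.** *An update of level $j$ in iteration $k$ satisfies*
$$\|D_j^+\|^2\le\|D_j\|^2-\frac{\|e_{j,k}\|^2}{2\delta_j^2}+\nu_j^2.$$

*Proof.* Write $e=e_{j,k}$ and $s=\Phi(x_k)-\Phi(z_j)$. By Lemma A.1, $e$ is the vector used in (4), $\|s\|\le\delta_j$, and $e=D_js+r$ with $\|r\|\le\nu_j\delta_j$. Since $D_j^+=D_j-es^T/(2\delta_j^2)$,
$$\|D_j^+\|^2\le\|D_j\|^2-\frac{\langle e,e-r\rangle}{\delta_j^2}+\frac{\|e\|^2}{4\delta_j^2}.$$
Now use $\langle e,r\rangle\le\|e\|^2/4+\|r\|^2$. ∎

**Size of the operators.** Consider an epoch $I$ of level $j$ that starts at $k_0$ and contains $U_I$ updates of that level. Put $V_I=\|D_{j,k_0}\|^2+U_I\nu_j^2$. Lemma A.2 gives

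$$\max_{k\in I}\|D_{j,k}\|^2\le V_I,\qquad\sum_{k\in I:\ \text{level $j$ updates}}\|e_{j,k}\|^2\le2\delta_j^2V_I. \tag{7}$$

The count $U_I$ is independent of the batches, and $\mathbb EU_I\le2\ell_j/\tau_j\le2\sqrt K$. Write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. Since $n_{j-1}=n_j/16$,
$$\|A_j-A_{j-1}\|_{L^2}\le\frac{5M}{\sqrt{n_j}},\qquad\big\|\sqrt{U_I}\,\nu_j\big\|_{L^2}\le\frac{5\sqrt2K^{1/4}\mu}{\sqrt{n_j}}.$$
These two bounds sum to at most $\Lambda/\sqrt{n_j}$, where $\Lambda=5\sqrt2\,\Gamma$. We claim that, for all epochs and iterations,

$$\big\|\sqrt{V_I}\big\|_{L^2}\le\frac{2\Lambda}{\sqrt{n_j}},\qquad\|B_{j,k}\|_{L^2}\le\frac{4\Lambda}{\sqrt{n_j}}. \tag{8}$$

Use downward induction on $j$. The induction hypothesis, or $B_{J+1}=0$ when $j=J$, gives $\|B_{j+1,k}\|_{L^2}\le\Lambda/\sqrt{n_j}$. Since $B_{j,k_0}=0$, the triangle inequality gives the first bound in (8). The second follows from (7) and the identity $B_j=A_j-A_{j-1}+B_{j+1}-D_j$.

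**Estimation error.** The coins of iteration $k$ are independent of $e_{j,k}$. Hence (7) and (8) imply
$$\frac1{\ell_j}\sum_{k\in I}\mathbb E\|e_{j,k}\|^2\le\frac{2\tau_j\delta_j^2\,\mathbb EV_I}{\ell_j}\le\frac{400\Gamma^2}{m}\cdot\frac{\delta_j^2}{\ell_j}\le\frac{6400R^2\Gamma^2}{mK}.$$
The last step uses $\delta_j^2/\ell_j\le\max\{\eta^2,4R^2/K\}\le16R^2/K$. Averaging over epochs and applying Jensen's inequality gives
$$\frac1K\sum_k\mathbb E\|e_{j,k}\|\le\frac{80R\Gamma}{\sqrt{mK}}.$$

For the largest batch, Assumptions 3.1 and 3.2 give
$$\sup_{x\in X}\|g_J(x)-\nabla F(x)\|\le\|g_J(0)-\nabla F(0)\|+R(\|A_J\|+\mu_J).$$
The right side has expectation at most $(\sigma+R\Gamma)/\sqrt{mK}$. Together with (3), this proves the error bound.

**Cost.** The list for $u_j$ holds one term for each update of a level $i\ge j$ in the current epoch of level $j$. Its expected length is at most
$$\sum_{i=j}^J(1+2\ell_j/\tau_i)\le J+3\tau_j.$$

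A restart or update of level $j$ evaluates at most $g_j,g_{j-1},u_j,u_{j+1}$ at one point, and appends to at most $j$ lists. The lengths of the lists it reads are independent of the coin that triggers it. It therefore costs at most $2m\tau_j$ gradients and, in expectation, $\mathcal O(d(m\tau_j+J))$ operations.

The expected number of these events at level $j$ is at most $3K/\tau_j$. The remaining work is $m$ gradients and $\mathcal O(d(m+J))$ expected operations per iteration. Summing proves the cost bounds. ∎

## B Proof of Theorem 3.4

We have $16\le K\le128L\Delta/\epsilon^2$, so $\eta^2K\le128\Delta/L\le16R^2$. Thus Lemma 3.3 applies, and $\eta\le R$.

For all vectors $g,v$ we have $\langle g,v/\|v\|\rangle\ge\|g\|-2\|v-g\|$. Projection does not increase $F$, so Assumption 2.2 yields
$$F(x_{k+1})\le F(x_k)-\eta\|\nabla F(x_k)\|+2\eta\|v_k-\nabla F(x_k)\|+\frac{\eta^2}2\big(L_0+L_1\|\nabla F(x_k)\|\big).$$
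Sum over $k$ and use $L_1\eta\le1$:
$$\mathbb E\|\nabla F(\tilde x_K)\|\le\frac{2\Delta}{\eta K}+L_0\eta+\frac{4(81JR\Gamma+\sigma)}{\sqrt{mK}}\le\frac\epsilon4+\frac\epsilon4+\frac\epsilon2.$$
Finally, $mK\le K+64(81JR\Gamma+\sigma)^2/\epsilon^2$ and $\Gamma^2\le2M^2+2\sqrt K\mu^2$. Substituting these into the cost bounds of Lemma 3.3 gives (5). ∎

## C Proofs of Lemma 4.1, Theorem 4.2 and Corollary 4.3

*Proof of Lemma 4.1.* On $X$ we have $\|x^{\otimes i}-y^{\otimes i}\|\le iR^{i-1}\|x-y\|$. The squared Lipschitz constant of $\Phi$ is therefore at most $\sum_ii^24^{-i}=20/27$.

A series $g=\sum_iT_ix^{\otimes i}$ equals $A\Phi$, where $A$ has blocks $(2R)^iT_i/R$. Hence $\|A\|\le|g|_{2R}/R$, and also $\|g(0)\|\le|g|_{2R}$.

Let $A_\xi$ be this operator for the sample $\xi$, and let $A_{\mathcal S}$ be the batch average of $A_\xi-\mathbb EA_\xi$. The batch error is exactly $A_{\mathcal S}\Phi$. Independence gives $\mathbb E\|A_{\mathcal S}\|^2\le S^2/(R^2n)$. ∎

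*Proof of Theorem 4.2.* We may take $\sigma=G$ and $\Delta=L_0R^2/2$. For $\psi(t)=\sum_i\psi_it^i$ and $\|a\|\le1$,

$$|\psi(a^T\cdot)\,a|_{2R}\le\sum_i|\psi_i|(2R)^i. \tag{9}$$

The ellipse contains the open disc of radius $w$. If $w>2R$, Cauchy's estimate bounds (9) by $G/(1-2R/w)$ for $\psi=\phi'_\xi$. Lemma 4.1 and Theorem 3.4 then finish the proof.

Now let $w\le2R$, and put $\alpha=\operatorname{arsinh}(w/R)\le\alpha_0=\operatorname{arsinh}2$. A function that is holomorphic and bounded by $G$ in the ellipse with foci $\pm1$ and semi-minor axis $\sinh\alpha$ has $i$-th Chebyshev coefficient at most $2Ge^{-\alpha i}$ in modulus [21, Theorem 8.1]. Apply this to $t\mapsto\phi'_\xi(Rt)$, and split the expansion into the terms of degree at most $D$ and a remainder $r_\xi$.

*The polynomial part.* The nonzero coefficients $t_{i,j}$ of the Chebyshev polynomial $\mathsf T_i$ alternate in sign. Hence
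$$\sum_j|t_{i,j}|2^j=|\mathsf T_i(2\sqrt{-1})|\le(2+\sqrt5)^i=e^{\alpha_0i}.$$
Define $A_{\mathcal S}$ from the polynomial parts as in Lemma 4.1. By (9), we may take
$$M=2G(D+1)e^{(\alpha_0-\alpha)D}/R.$$

*The remainder.* On $[-1,1]$ we have $|\mathsf T_i'|,|\mathsf T_i''|\le i^4$. Hence $|r_\xi'|,|r_\xi''|\le\beta$, where
$$\beta=2G\sum_{i>D}i^4e^{-\alpha i}=\mathcal O\big((D+1)^4e^{-\alpha D}\big).$$
The Jacobian of the remaining batch error is symmetric. Its operator norm on $X$ is at most $Z/R$, where
$$Z=\sup_{\|x\|,\|u\|\le1}\left|\frac1n\sum_{\xi\in\mathcal S}r_\xi'(a_\xi^Tx)(a_\xi^Tu)^2-\mathbb E\,r_\xi'(a_\xi^Tx)(a_\xi^Tu)^2\right|.$$

Maurer's inequality [22] states that, for $\lambda$-Lipschitz functions $h_i$ on a Euclidean space and independent random signs,
$$\mathbb E\sup_f\sum_i\varepsilon_ih_i(f_i)\le\sqrt2\,\lambda\,\mathbb E\sup_f\sum_{i,j}\varepsilon_{ij}f_{ij},$$
where $f=(f_i)_i$ ranges over any family of tuples of vectors.

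Apply it with $f_i=(a_i^Tx,a_i^Tu)$ and $h_i(t,t')=r_i'(t)t'^2$. This function is $\sqrt5\beta$-Lipschitz on $[-1,1]^2$ and extends to the plane by projection. The expectation on the right is at most $2\sqrt n$. The class contains zero, so symmetrizing the two one-sided suprema gives $\mathbb EZ\le8\sqrt{10}\,\beta/\sqrt n$.

Replacing one sample changes $Z$ by at most $2\beta/n$. The Efron–Stein inequality therefore gives $\operatorname{Var}Z\le2\beta^2/n$. Thus Assumption 3.2 holds with $\mu=26\beta/R$.

Choose $D=\lceil\log(1/\epsilon)/(2\alpha_0)\rceil$. Then $M^2=\tilde{\mathcal O}(\epsilon^{\theta-1})$ and $\mu^2=\tilde{\mathcal O}(\epsilon^\theta)$, and (5) gives the result. ∎

*Proof of Corollary 4.3.* Write $\rho(t)=\sum_j\rho_jt^j$. The part of the network output of degree $j+1$ is a sum of $p$ mutually orthogonal tensors, each of norm at most $|\rho_j|$. The output therefore has $|\cdot|_{4R}=\mathcal O(\sqrt p)$.

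Products of series are represented by tensor products, so $|fg|_r\le|f|_r|g|_r$. The squared loss thus has $|\cdot|_{4R}=\mathcal O(p)$.

Differentiating a term of degree $i$ multiplies its tensor norm by at most $i$, and $i^22^{-i}$ is bounded. Hence the gradient and the Hessian have $|\cdot|_{2R}=\mathcal O(p)$. After adding (2) with $G=\mathcal O(p)$, each of $L_0,\Delta,\sigma,M$ is $\mathcal O(p)$, and $L_1=\mu=0$. Apply Theorem 3.4. ∎

## D Proof of Theorem 5.1

For (a), take $d=1$ and $l(x;\xi)=(x-\xi)^2/2$, where $\xi\in\{-1,1\}$ has mean $\pm4\epsilon$. Both problems lie in $\mathcal C$. By Markov's inequality, the sign of the output identifies the mean with error probability at most $1/4$. Each sample contributes $\mathcal O(\epsilon^2)$ to the relative entropy between the two transcripts. Hence $N^*=\Omega(\epsilon^{-2})$.

For (b), we build a long chain of hidden directions inside a small ball by reusing coordinates. The notation below is local to this appendix.

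### D.1 The objective

Fix an integer $p\ge2q+1$ with $(1+1/p)(1-\gamma/2)<1$. Let $\chi$ equal $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$, with $\chi'(z)$ proportional to $(z-\frac12)^{p-1}(1-z)^{p-1}$ in between. Then $\chi\in C^{2q}$. Comparing orders of vanishing at the endpoints gives a constant $C_p\ge1$ with

$$\chi(1-\chi)\le C_p\chi',\qquad\chi'\le C_p(1-\chi)^{1-1/p}. \tag{10}$$

Fix an integer $b$ so large that $Q=21C_p^2b^{1+1/p}$ satisfies $b\ge Q^{1-\gamma/2}$. From now on, $h$ is a large integer and implied constants depend only on $q,p,b$.

Take the complete $b$-ary tree of height $h$. Split $x$ into $P=bh+1$ blocks $x_r$, each of dimension $n=h^3$. The root has its own block. The $c$-th child of every node of height $i$ uses the block $(i,c)$.

For each node $v$, draw $s_v$ independently and uniformly from $\{\pm n^{-1/2}\}^n$ and place it in the block of $v$. Put
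$$z_v=\langle s_v,x\rangle,\quad\beta_v=\chi(z_v),\quad R_0=4\sqrt P,\quad Y=\{\|x\|\le3R_0\},\quad H_i=3R_0Q^i.$$

For a leaf, let $G_v=-z_v$. For a node $v$ of height $i\ge1$ with children $v_1,\dots,v_b$, let $C=(8C_p+2)H_{i-1}$ and define
$$U_c=G_{v_c}-cC\quad(c\le b),\qquad U_{b+1}=-z_v-(b+1)C,$$
$$\Pi_c=\beta_{v_1}\cdots\beta_{v_c},\qquad\pi_c=\Pi_{c-1}-\Pi_c,\qquad G_v=\sum_{c=1}^{b+1}\pi_cU_c,$$
with $\Pi_0=1$ and $\Pi_{b+1}=0$. The weights $\pi_c$ are nonnegative and sum to one.

Write $\|g\|_*=\sum_r\|g_r\|$. At a given point $x$, define
$$\kappa(g)=\sum_r\min_{t\ge0}\big\|g_r+t(\|x_r\|-2)_+x_r\big\|.$$
Each summand is positively homogeneous, and $\kappa$ is $1$-Lipschitz for $\|\cdot\|_*$. If $z_v<1$, then $\kappa(-s_v)\ge\frac12$. Indeed, when the block of $v$ has $\|x_r\|>2$, its angle with $s_v$ is at least $\pi/3$.

**Lemma D.1.** *Let $v$ have height $i$ and let $x\in Y$. Then $|G_v|\le H_i$, $\|\nabla G_v\|_*\le H_i$ and $\|\nabla^2G_v\|=\mathcal O(H_i)$. If $z_v<1$, then $\kappa(\nabla G_v)\ge\frac12$.*

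*Proof.* The claims hold for leaves. For $i\ge1$, induction gives
$$8C_pH_{i-1}\le U_c-U_{c+1}\le(8C_p+4)H_{i-1}.$$
Differentiate $G_v=U_1-\sum_{c\le b}\Pi_c(U_c-U_{c+1})$ to obtain

$$\nabla G_v=\sum_{c\le b+1}\pi_c\nabla U_c-\sum_{c\le b}\lambda_cs_{v_c}, \tag{11}$$

where $\lambda_c$ lies between $8C_p$ and $b(8C_p+4)$ times $H_{i-1}\Pi_{c-1}\chi'(z_{v_c})$.

By (10) and Hölder's inequality,
$$\sum_{c\le b}\Pi_{c-1}\chi'(z_{v_c})\le C_p\sum_{c\le b}\pi_c^{1-1/p}\le C_pb^{1/p}.$$
This gives $\|\nabla G_v\|_*\le QH_{i-1}$. Also $|G_v|\le H_{i-1}+(b+1)C\le QH_{i-1}$. Next, $\nabla^2G_v=\sum_c\pi_c\nabla^2U_c+\mathcal O(H_{i-1})$, so the Hessian bound follows by summing a geometric series.

For the last claim, let $\pi_{c^*}=1-\vartheta$ be the largest weight. Since $\Pi_c=\sum_{c'>c}\pi_{c'}$, (10) gives
$$C_p\sum_{c\le b}\Pi_{c-1}\chi'(z_{v_c})\ge\sum_{c\le b}\pi_c\beta_{v_c}\ge\sum_{c\le b}\pi_c\Pi_c=\frac{1-\sum_c\pi_c^2}2\ge\frac\vartheta2.$$
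Hence $\sum_c\lambda_c\ge4\vartheta H_{i-1}$.

Because $\pi_{c^*}>0$, either $c^*=b+1$ or $z_{v_{c^*}}<1$. In both cases $\kappa(\nabla U_{c^*})\ge\frac12$. The first sum in (11) is within $2\vartheta H_{i-1}$ of $\nabla U_{c^*}$ in $\|\cdot\|_*$, so its $\kappa$-value is at least $\frac12-2\vartheta H_{i-1}$.

Among $U_1,\dots,U_{b+1}$, only $U_c$ depends on the block of $v_c$. It does so only through the term $-z_{v_c}$, which carries a nonnegative weight. On that block, both sums in (11) therefore contribute nonpositive multiples of $s_{v_c}$, and their $\kappa$-values add. Moreover, $\lambda_c>0$ implies $z_{v_c}<1$. Consequently
$$\kappa(\nabla G_v)\ge\tfrac12-2\vartheta H_{i-1}+\tfrac12\sum_c\lambda_c\ge\tfrac12.\qquad∎$$

Let $G=G_{\rm root}$. Let $\zeta$ be a smooth radial cutoff supported in the interior of $Y$ and equal to one for $\|x\|\le2R_0$, whose first two derivatives are $\mathcal O(1)$ in operator norm. Let $\Theta$ be a constant multiple of $H_h$ that bounds the operator norms of the first two derivatives of $\zeta G$.

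A sample $\xi$ is a polynomial of degree at most $2q-1$ with independent $N(0,\varsigma^2)$ monomial coefficients. Define
$$\bar l(x;\xi)=\Theta\sum_r(\|x_r\|-2)_+^2+\zeta(x)\big(G(x)+\xi(x)\big),\qquad l(x;\xi)=\frac{\bar l(R_0x;\xi)}{3\Theta R_0^2}.$$

The mean $\bar F$ of $\bar l$ has a $3\Theta$-Lipschitz gradient. For $\|x\|\ge R_0$,
$$\langle\nabla\bar F(x),x\rangle\ge2\Theta\big(\|x\|^2-2\sqrt P\|x\|\big)-\Theta\|x\|\ge\Theta\|x\|(\|x\|-1).$$
So $F$ satisfies Assumptions 2.2 and 2.3 with $R=L_0=1$ and $L_1=0$. There are $h^{\mathcal O(1)}$ monomials. By Lemma 4.1, choosing $\varsigma=\Theta h^{-C'}$ with a large constant $C'$ places every instance in $\mathcal C$.

For $\|x\|\le R_0$ we have $\|\nabla\bar F\|\ge\kappa(\nabla G)/\sqrt P$. Combining this with Lemma D.1 and the last display,

$$\|\nabla\bar F(x)\|\ge2/R_0\quad\text{unless }\|x\|\le R_0\text{ and }z_{\rm root}\ge1. \tag{12}$$

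We now work in the coordinates of $\bar l$. Queries outside $Y$ carry no information and may be dropped. Inside $Y$, we strengthen the oracle to return the value and gradient of $G+\xi$.

### D.2 The information in one sample

**Lemma D.2.** *Let $f\in C^{2q}(Y)$ have value and derivatives up to order $2q$ bounded by $h^{\mathcal O(1)}$. Run a $q$-point method for a bounded number of queries, with oracle mean $G^0+f$ or $G^0$. Suppose that in every run at most $N_0$ answered queries have $(f,\nabla f)\ne0$. Then the relative entropy between the transcripts is at most $N_0W^2/(2\varsigma^2)$, where $W=h^{\mathcal O(1)}$.*

*Proof.* For nodes $y_0,\dots,y_{2q-1}\in Y$, Kergin's interpolant is the polynomial
$$x\mapsto\sum_{r=0}^{2q-1}\int_{\Sigma_r}D^rf\Big(\sum_{i=0}^rt_iy_i\Big)[x-y_0,\dots,x-y_{r-1}]\,dt,$$
where $\Sigma_r$ is the standard simplex with total mass $1/r!$. It agrees with $f$ at every node, and with $\nabla f$ at every repeated node [23]. Doubling the query points shows that the values and gradients of $f$ at any $q$ points are matched by a polynomial of degree at most $2q-1$. By the formula, its coefficient norm is at most some $W=h^{\mathcal O(1)}$, which we take to be at least one.

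Identify polynomials with their coefficient vectors. For one sample, let $V$ be the span of the functionals observed so far, and let $w\in V$ be the matching polynomial of least norm. After subtracting $G^0$, the observations are equivalent to $\mathrm{proj}_V\xi+w$ in the first experiment and to $\mathrm{proj}_V\xi$ in the second.

A further query changes $(V,w)$ to $(V',w')$, with $\mathrm{proj}_Vw'=w$. Given the past, the new component in $V'\ominus V$ is Gaussian with covariance $\varsigma^2I$ and mean $w'-w$ or $0$. This query therefore contributes
$$\frac{\|w'-w\|^2}{2\varsigma^2}=\frac{\|w'\|^2-\|w\|^2}{2\varsigma^2}$$
to the chain rule for relative entropy. These terms telescope for each sample, and at most $N_0$ samples end with $w\ne0$. ∎

### D.3 Progress along the chain

Number the nodes $1,\dots,T$ in post-order, so that the root is $T\ge b^h$. Expanding the recursion gives
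$$G=-\sum_t\omega_t\,(z_t+a_t)$$
with deterministic constants $a_t$. The weight $\omega_t$ is a product of $\mathcal O(h)$ factors:

- $\beta_v$ for each child $v$ of $t$;
- for each non-root node $u$ on the path from the root to $t$, including $t$, the factor $1-\beta_u$ and the factors $\beta_v$ of the left siblings $v$ of $u$.

The post-order predecessor of $t$ is either its last child or one of these left siblings. Hence $\beta_{t-1}$ is a factor of $\omega_t$ for $t>1$.

Let $O_t=\{x:z_v<\frac12\text{ for all }v\ge t\}$. On this open set, $\omega_v=0$ for all $v>t$. Replacing every $\beta_v$ with $v\ge t$ by zero therefore gives
$$G=G^t+f^t\ \text{ on }O_t,\qquad f^t=-\bar\omega_tz_t.$$
Here $G^t$ and the modified weight $\bar\omega_t$ are defined on all of $Y$ and depend only on $s_1,\dots,s_{t-1}$. The function $f^t$ satisfies the derivative bounds of Lemma D.2, uniformly in $t$. For $t>1$ it vanishes where $z_{t-1}<\frac12$.

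Set
$$N_0=\lfloor\varsigma^2/(25W^2)\rfloor,\qquad N=\lfloor TN_0/2\rfloor.$$
If the output lies in $Y$, count it as a final query. Let $\tau_t$ be the index of the first query outside $O_t$, with $\tau_0=0$. These indices are nondecreasing in $t$. We claim that the event
$$E_t=\{\tau_t\le N,\ \tau_t-\tau_{t-1}\le N_0\}$$
has probability at most $1/8$, where probabilities include the draw of the $s_v$.

Replacing $G$ by $G^t+f^t$ leaves the first $\tau_t$ queries unchanged, so it does not change $\mathbb P(E_t)$. In this modified experiment, the queries are independent of $s_v$ for $v>t$. For a point of $Y$ independent of $s_v$, Hoeffding's inequality gives
$$\mathbb P(z_v\ge\tfrac12)\le p_0:=e^{-n/(72R_0^2)}=e^{-\Omega(h^2)}.$$
So, except with probability $N(T-t)p_0$, none of the first $N$ queries has $z_v\ge\frac12$ for any $v>t$.

Let $\tau'$ be the index of the first query with $z_{t-1}\ge\frac12$, and let $\tau'=0$ if $t=1$. Then $\tau_{t-1}\le\tau'$. Stop the algorithm when it poses query number $\min\{N,\tau'+N_0\}$, before that query is answered. Outside the exceptional event, $E_t$ implies that some query of the stopped run has $z_t\ge\frac12$.

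If the oracle mean were $G^t$, the stopped run would be independent of $s_t$, and this would have probability at most $Np_0$. At most $N_0$ answered queries see $f^t$. Conditionally on all the $s_v$, Lemma D.2 bounds the relative entropy between the two stopped runs by $1/50$. By Pinsker's inequality,
$$\mathbb P(E_t)\le\tfrac1{10}+NTp_0\le\tfrac18$$
for large $h$, since $\log(NT)=\mathcal O(h)$. This proves the claim.

If $\tau_T\le N$, then at least $T/2$ of the events $E_t$ occur. Markov's inequality therefore gives $\mathbb P(\tau_T\le N)\le\frac14$.

Suppose that $N^*+1\le N/4$. Then the algorithm makes more than $N$ queries with probability at most $\frac14$. With probability at least $\frac12$, its output thus lies outside the exceptional set in (12). Undoing the scaling, some instance satisfies
$$\mathbb E\|\nabla F(\tilde x)\|\ge\frac12\cdot\frac2{R_0}\cdot\frac1{3\Theta R_0}=\frac1{3\Theta R_0^2}.$$

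Choose the largest $h$ for which this quantity exceeds $\epsilon$. The guarantee of the algorithm then forces $N^*+1>N/4$. For this $h$,
$$\epsilon^{-1}\le Q^hh^{\mathcal O(1)},\qquad N\ge b^hQ^{2h}h^{-\mathcal O(1)}\ge Q^{(3-\gamma/2)h}h^{-\mathcal O(1)}.$$
Hence $N^*\ge\epsilon^{-3+\gamma}$ for all sufficiently small $\epsilon$. ∎
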